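# Long-Run Behavior of Coalition-Based Interactions on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coalition model of Adiga et al. (2020), the closed neighborhood of each node is split into disjoint coalitions, and the node takes state 1 exactly when some coalition is unanimous. We ask what these systems do in the long run on a tree, where threshold systems always settle into period 1 or 2. The answer changes twice as the maximum degree grows. On paths, the possible periods are 1 and 2. At maximum degree three, they are exactly 1, 2 and 4. At maximum degree four, coalition systems simulate every one-dimensional cellular automaton with constant-factor overhead. Periods then reach $2^{\Omega(n)}$ on $n$ nodes, and reachability is **PSPACE**-complete.

## 1 Introduction

**Motivation.** Adiga et al. (2020) model group influence by synchronous dynamical systems whose local functions are **partitioned monotone DNF** (PM-DNF) functions. They study how to learn such a system. By their Theorem 3, a constant number of queries suffices on any network of bounded degree. A natural next step is to say what the learned system will eventually do.

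Trees look like the easy case. Influence is monotone and mutual, and there is no cycle around which a signal could travel. Indeed, threshold systems with positive weights on trees have period at most 2. However, Adiga et al. observe that the coalition function $x_1x_2+x_3x_4$ is not a threshold function. We ask whether this difference matters for the dynamics: *can coalitions sustain complicated behavior on a tree, and how many neighbors does a node need for this?*

**Summary of results.**

1. **Period two.** If every node of a tree has at most one coalition with two or more members, every period is 1 or 2 (Theorem 1). This covers all paths.
2. **Maximum degree three.** The possible periods are exactly 1, 2 and 4 (Theorem 2). This fails for general monotone functions (Example 2).
3. **Maximum degree four.** Every map on $m$ bits with bounded interaction radius can be simulated on a tree with $O(m)$ nodes, with constant slowdown (Theorem 3). Hence the longest period is $2^{\Theta(n)}$, and it is **PSPACE**-complete to decide whether a given configuration is reached, or whether a given node ever takes state 1 (Theorem 4).
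4. **Unrestricted degree.** The periods that occur on trees are exactly 1 and the even numbers (Proposition 1).

**Related work.** Goles and Olivos (1980) proved that threshold networks with symmetric weights have period at most 2. Our Lemma 1 is their argument, with ties allowed and with a standard rescaling of weights along a tree. Threshold dynamics on trees are studied further in (Adam, Dahleh, and Ozdaglar 2012; Turau 2022).

The closest work concerns general monotone networks. Robert and Tchuente (1985) and Aracena, Demongeot, and Goles (2004) obtain period at most 2 on caterpillars. The latter paper also constructs exponential periods on general undirected graphs and gives some exclusion results for trees. The exclusion of odd periods in Proposition 1 is in that spirit, and we claim no priority for it.

Reachability is **PSPACE**-complete for various discrete dynamical systems on graphs (Barrett et al. 2006). Complicated behavior can also come from the update schedule. Bi-threshold systems have long cycles on trees under sequential updates (Kuhlman et al. 2011), and prediction in majority networks is **PSPACE**-complete under block-sequential updates (Goles et al. 2016). Our construction uses a periodic schedule too, but the tree must generate that schedule itself. We borrow dual-rail encoding (Goldschlager 1977) and the precharged bus of circuit design (Mead and Conway 1980).

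We know of no earlier exponential period or **PSPACE**-hardness result for synchronous monotone Boolean networks on trees, even with unrestricted degrees and arbitrary monotone local functions.

## 2 Definitions and Problem Formulations

**Model.** A **PM-DNF-SyDS** consists of an undirected graph and, for each node $v$, a partition of the closed neighborhood $N[v]$ into **coalitions**. Node $v$ has a state $v(t)\in\{0,1\}$ at time $t$. All nodes update together, and $v(t+1)=1$ iff all members of some coalition of $v$ have state 1 at time $t$. We write rules in the form $v'=va+bc$, where products are ANDs and $+$ is OR. Each member of $N[v]$, including $v$, must occur exactly once in the rule of $v$.

A **configuration** lists the states of all nodes. Every trajectory eventually enters a cycle of configurations. We call such a cycle a **periodic orbit**, and its length a **period** of the system.

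**Problems.** Given a system and an initial configuration, **Reachability** asks whether a specified configuration ever occurs. **Adoption** asks whether a specified node ever has state 1.

**Dead leaves and clocks.** A **dead leaf** is a leaf with a single coalition and initial state 0. It stays 0 forever. A node can ignore any set of its inputs by putting them in one coalition with a new dead leaf, which raises its degree by one. Whenever a rule in our constructions omits some inputs, this is what is meant.

A **clock** consists of adjacent nodes $p,q$ with rules $p'=q$ and $q'=p$, started in different states. With its two dead leaves, it is a path of period 2. We may attach $p$ to one further node, which $p$ ignores; then $p$ has degree 3. In a rule, $E$ or $O$ denotes a private clock whose node $p$ is 1 exactly at even or odd times, respectively.

**Example 1.** Take a path $v_1,\dots,v_m$ with $m\ge2$. At even times, exchange states across the edges $v_1v_2,v_3v_4,\dots$. At odd times, exchange them across $v_2v_3,v_4v_5,\dots$. An end node with no edge in use keeps its state. Each rule has the form $v_i'=E\,v_j+O\,v_k$.

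A single 1 started at $v_1$ visits positions $1,2,\dots,m,m,\dots,2,1$ and repeats, so the period is $2m$. The end nodes have degree 3. The interior nodes must ignore their own state and have degree 5. In particular, $m=2$ gives period 4 on a tree of maximum degree 3.

## 3 Bounds on the Period

Throughout this section we fix a periodic orbit on a tree and let $t$ range over $\mathbb Z$. Sums over $t$ are arithmetic sums over one period.

The **pattern** of $v$ at $t$ is the word $v(t-1)\,v(t)\,v(t+1)$. Node $v$ **switches** at $t$ if $v(t+1)\ne v(t-1)$. It is **active** if it switches at some time, and **quiet** otherwise. The state of a quiet node depends only on the parity of $t$.

### 3.1 Switches occur only at ties

A **weighting** of $v$ consists of positive numbers $w_{vu}$, for $u\in N[v]$, and a number $\theta_v$ with the following property. The quantity $\sum_u w_{vu}x_u-\theta_v$ is nonnegative on inputs $x$ where the rule of $v$ gives 1, and nonpositive where it gives 0. An input on which it is zero is a **tie**. This is the notion of rough weightedness from voting theory (Taylor and Zwicker 1999).

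**Lemma 1.** *If every node has a weighting, then a node switches at $t$ only if its input at $t$ is a tie.*

**Proof.** A weighting can be multiplied by any positive constant. Root the tree and rescale the nodes from the root downward, so that $w_{uv}=w_{vu}$ on every edge. Consider

$$\sum_t\sum_v\bigl(v(t+1)-v(t-1)\bigr)\Bigl(\sum_{u\in N[v]}w_{vu}\,u(t)-\theta_v\Bigr).$$

The terms containing $\theta_v$ cancel by periodicity. The other terms cancel by the symmetry of the weights, since $\sum_t v(t+1)u(t)=\sum_t u(t-1)v(t)$. So the total is zero. Each summand indexed by $(t,v)$ is nonnegative by the definition of a weighting, so each is zero. ∎

Suppose that one coalition of a node has size $k\ge1$ and all its other coalitions are singletons. Give weight 1 to the members of that coalition and weight $k$ to the other inputs, and take $\theta_v=k-\frac12$. This weighting has no ties. Lemma 1 therefore gives the following.

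**Theorem 1.** *If every node of a PM-DNF-SyDS on a tree has at most one non-singleton coalition, then every period is 1 or 2. In particular, this holds on paths.* ∎

### 3.2 Active nodes at maximum degree three

In this subsection and the next, the tree has maximum degree at most 3. A node with two non-singleton coalitions must then have degree 3 and a rule

$$v'=va+bc.$$

Unit weights with $\theta_v=2$ form a weighting for this rule. So Lemma 1 applies, and every active node has a rule of this form. We call $a$ the **partner** of $v$, and $b,c$ its **recruiters**. Such a node can change from 0 to 1 only when both recruiters are 1.

When $v$ switches at $t$, exactly two of its four inputs are 1 at time $t$. This forces the following values.

| Pattern of $v$ at $t$ | Partner at $t$ | Recruiters at $t$ |
|---|---|---|
| 001 | 0 | both 1 |
| 011 | 1 | both 0 |
| 100 | 1 | exactly one is 1 |
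| 110 | 0 | exactly one is 1 |

*Table 1: The inputs of a node when it switches.*

**Lemma 2.** *Every active node shows all four patterns of Table 1.*

**Proof.** Define
$$\varphi(u,v)=\sum_t u(t)\bigl(v(t+1)-v(t-1)\bigr).$$
Shifting $t$ gives $\varphi(u,v)=-\varphi(v,u)$, and so $\varphi(v,v)=0$.

For every $v$ we have $\sum_{u\in N[v]}\varphi(u,v)=0$. This is clear if $v$ is quiet. If $v$ is active, its inputs sum to 2 at each switch, so the sum equals $2\sum_t(v(t+1)-v(t-1))=0$. Thus $\varphi$ is a circulation on a tree. Removing leaves one at a time shows that it vanishes on every edge.

Let $v$ be active with partner $a$. By Table 1, $\varphi(a,v)$ is the number of occurrences of 011 minus the number of occurrences of 100. These two numbers are therefore equal. In any cyclic binary word, 011 and 110 occur equally often, and so do 100 and 001. Hence all four counts are equal. They are positive because $v$ is active. ∎

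Call two adjacent active nodes **mutual** if each is a recruiter of the other.

**Lemma 3.**

*(a) Mutual nodes are never both 0.*

*(b) An active node is mutual with at most one neighbor.*

*(c) An active node has an active recruiter.*

**Proof.** (a) If both were 0, both would remain 0 forever, and they would not be active.

(b) At pattern 100, the node and one of its recruiters are both 0. By (a), that recruiter is not mutual with it.

(c) Let $v$ have pattern 001 at $t$, so both recruiters are 1 at $t$. If both were quiet, they would also be 1 at $t-2$. This would give $v(t-1)=1$, a contradiction. ∎

A **core** is a mutual pair in which the other recruiter of each node is quiet. The two nodes of a core behave as if they were passing a token.

**Lemma 4.** *Given a core, the time origin can be chosen so that exactly one of its nodes is 1 at each even time. Call this node the* holder. *If $v$ is the holder at an even time $t$, with partner $a$, and $u$ is the other node, then the states at times $t,t+1,t+2$ are as follows.*

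| Move | Condition | States of $v$ | States of $u$ |
|---|---|---|---|
| $v$ **passes** | $a(t)=0$ | 1, 0, 0 | 0, 1, 1 |
| $v$ **keeps** | $a(t)=1$ | 1, 1, 1 | 0, 1, 0 |

*Each of the two nodes passes at some time.*

**Proof.** Let the nodes be $u,v$, with quiet recruiters $q_u,q_v$. By Lemma 2 and the first two rows of Table 1, each of $q_u,q_v$ takes both values. So each alternates. Choose the origin so that $q_v$ is 1 exactly at even times.

Let $v$ have pattern 100 at $s$. Lemma 3(a) gives $u(s)=1$. Since $v(s+1)=0$, we get $q_v(s)=0$, so $s$ is odd. Now $q_v(s-1)=1$ and $v(s)=0$ force $u(s-1)=0$. Thus $u$ changes from 0 to 1 between $s-1$ and $s$, which gives $q_u(s-1)=1$. So $q_u$ is also 1 exactly at even times. Moreover, $(v,u)=(1,0)$ at the even time $s-1$.

Now suppose that $(v,u)=(1,0)$ at any even time $t$. The rules give $u(t+1)=1$ and $v(t+1)=a(t)$.

- If $a(t)=0$, then $v(t+2)=0$ because $q_v(t+1)=0$. Lemma 3(a) gives $u(t+2)=1$.
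- If $a(t)=1$, then $u$ cannot have pattern 011 at $t+1$, because its recruiter $v$ is 1 at that time. So $u(t+2)=0$, and Lemma 3(a) gives $v(t+2)=1$.

The same holds with $u$ and $v$ exchanged. By induction and periodicity, this describes all even times. Node $v$ passes at $s-1$, and by periodicity $u$ must later pass back. ∎

### 3.3 The periods at maximum degree three

We show that the active nodes form isolated cores. The idea is that any other arrangement forces activity further out in the tree, without end.

Call an ordered pair $(x,y)$ of adjacent active nodes **marked** if at least one of the following holds.

- **(A)** $x$ is the partner of $y$.
- **(B)** For some $t$, we have $x(t-1)=x(t)=1$, $y(t-1)=1$ and $y(t+1)=0$.

**Lemma 5.** *If a node $u$ of a core ever keeps, and $z$ is its partner, then $(u,z)$ is marked.*

**Proof.** Since $u$ eventually passes, there is an even time $t$ such that $u$ keeps at $t$ and passes at $t+2$. Then $u(t)=u(t+1)=1$, $z(t)=1$ and $z(t+2)=0$. So $z$ is active, and (B) holds at time $t+1$. ∎

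**Lemma 6.** *There is no marked pair.*

**Proof.** The *branch* of $(x,y)$ is the component containing $y$ after the edge $xy$ is deleted. Suppose that marked pairs exist, and choose one, $(x,y)$, with the smallest branch. It suffices to find a marked pair inside this branch that points away from $x$, since its branch would be smaller.

*Case 1: $x$ is a recruiter of $y$.* Then (B) holds at some time $t$. Let $a$ be the partner of $y$, and $c$ its other recruiter. Since $x(t)=1$ and $y(t+1)=0$, we have $c(t)=0$. The pattern of $y$ at $t$ is 110 or 100.

Suppose it is 110. Then $a(t)=0$. Also $y(t-2)=1$, because pattern 011 at $t-1$ would require $x(t-1)=0$. Since $y(t-1)=1$, some $z\in\{a,c\}$ has $z(t-2)=1$. But $z(t)=0$, so $z$ is active. The pair $(y,z)$ satisfies (B) at time $t-1$.

Suppose it is 100. From $y(t)=0$ and $x(t-1)=1$ we get $c(t-1)=0$. So $c$ is 0 at two consecutive times. It is 1 whenever $y$ has pattern 001, so it is active. Since $y(t)=c(t)=0$, Lemma 3(a) shows that $y$ and $c$ are not mutual. Hence $y$ is the partner of $c$, and $(y,c)$ satisfies (A).

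*Case 2: $x$ is the partner of $y$.* If an active recruiter $u$ of $y$ is not mutual with $y$, then $(y,u)$ satisfies (A). Otherwise, by Lemma 3(b) and (c), $y$ has exactly one active recruiter $u$, and the two are mutual.

Let $d$ be the other recruiter of $u$. If $d$ is active, then it is not mutual with $u$ by Lemma 3(b), so $(u,d)$ satisfies (A). We may therefore assume that $\{y,u\}$ is a core. If $u$ ever keeps, Lemma 5 supplies the required marked pair.

It remains to rule out that $u$ never keeps. In that case, let $y$ pass at time $t$. Then $u$ passes at $t+2$, so the states of $y$ at $t+1,\dots,t+4$ are $0,0,1,1$. By Table 1, its partner satisfies $x(t+2)=0$ and $x(t+3)=1$.

Thus the active node $x$ changes from 0 to 1 although $y(t+2)=0$. So $y$ is not a recruiter of $x$, and the two are each other's partners. But $x(t+3)=y(t+3)=1$, so both remain 1 forever. This contradicts their being active. ∎

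**Theorem 2.** *The periods of PM-DNF-SyDSs on trees of maximum degree at most 3 are exactly 1, 2 and 4.*

**Proof.** By Lemma 6, every active node has a quiet partner. So adjacent active nodes are mutual. By Lemma 3(b) and (c), each active node has exactly one active neighbor, and the two form a core.

By Lemmas 5 and 6, neither node of a core ever keeps. So every active node repeats the word 0011. All other nodes are quiet, and hence the period divides 4.

The all-zero configuration, a clock, and Example 1 with $m=2$ give the three periods. ∎

The next example shows that monotonicity alone does not imply Theorem 2.

**Example 2.** Take a path $v_1v_2v_3v_4$ with the rules below. With the clocks attached, the tree has maximum degree 3. All rules are monotone, and only the third is not a PM-DNF function. Substitution confirms the following orbit of period 6.

| Rule | States at $t=0,\dots,5$ |
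|---|---|
| $v_1'=v_1E+v_2O$ | 111100 |
| $v_2'=v_2E+v_1v_3$ | 010011 |
| $v_3'=(v_3+E)(v_2+v_4)$ | 100101 |
| $v_4'=v_4O+v_3E$ | 011000 |

### 3.4 Trees of unrestricted degree

**Proposition 1.** *The periods of PM-DNF-SyDSs on trees are exactly 1 and the even numbers.*

**Proof.** The all-zero configuration, a clock and Example 1 give all these periods. Now consider an orbit of odd period. Root the tree, and give the root an imaginary parent with constant state. We show, from the leaves upward, that each node $v$ with parent $u$ is constant or satisfies $v(t+1)=u(t)$ for all $t$.

If this holds for the children of $v$, then $v(t+1)=g(u(t),v(t-1),v(t))$ for some monotone function $g$. Suppose that $v$ is not constant. Since the period is odd, its sequence contains 00 or 11. We use only the monotonicity of $g$, so by symmetry assume that it contains 00.

Then 001 occurs, so $g(1,0,0)=1$. Hence $u(t)=1$ implies $v(t+1)=1$. If 11 occurs, then so does 110, and $g(0,1,1)=0$. If 11 does not occur, then 010 and 100 occur, and $g(0,0,1)=g(0,1,0)=0$. In both cases $u(t)=0$ implies $v(t+1)=0$.

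This proves the claim. It follows that the root is constant, and then that every node is constant. ∎

## 4 Results for Trees of Maximum Degree Four

At degree three, an oscillation of period 4 cannot spread beyond its core. One more neighbor allows it to be read. We use this to generate control signals, and then use the signals to run a register machine.

### 4.1 Generating control signals

A **$P$-generator** for a binary sequence $\sigma$ is a rooted tree with PM-DNF rules and an initial configuration, whose root has one additional edge to an outside node. We require the following.

- All degrees are at most 4, counting the additional edge.
- The trajectory of the generator does not depend on the states of the outside node, and it returns to its initial configuration after $P$ steps.
- The root has state $\sigma(t)$ at time $t$.

When a sequence appears in a rule, it stands for the root of a private generator attached to that node. Attaching private generators to a tree leaves it a tree.

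**Lemma 7.** *Let $P\ge2$ be a power of 2. Every binary sequence with $\sigma(t+P)=\sigma(t)$ has a $P$-generator.*

**Proof.** The sequences that have $P$-generators are closed under time shifts, since a generator can be started at any point of its orbit. They are also closed under AND and OR. To see this, join two generators to a new root that computes the operation and ignores both itself and the outside node. This root has degree 4, and its delay of one step is removed by a shift.

We use induction on $P$. For $P=2$, clocks give the two alternating sequences. A dead leaf gives the constant 0, and a leaf with the OR rule and initial state 1 gives the constant 1.

Assume the lemma for $P$, and note that a $P$-generator is also a $2P$-generator. Let $s(t)=1$ iff $t\equiv-1\pmod P$, and let $h$ be the complement of $s$. Take a path $y,z,o$ with root $o$ and rules

$$y'=yh+zs,\qquad z'=zho+ys,\qquad o'=z+s.$$

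The degrees of $y$ and $z$ are 3 and 4. The neighbors of $o$ are $z$, a generator, a dead leaf and the outside node, so its degree is 4.

These rules have the following orbit, with time taken modulo $2P$:

- $z=1$ exactly on $\{0,\dots,P-1\}$, and $y$ is the complement of $z$;
- $o=1$ exactly on $\{0,\dots,P\}$.

The rule for $o$ holds by inspection. Since $o\ge z$, we have $zho=zh$. So $y$ and $z$ exchange states when $s=1$ and keep them otherwise, as required.

As $P\ge2$, we have $o(1)=1$ and $o(P+1)=0$. The AND of $o$ with the indicator of $t\equiv1\pmod P$ is therefore the indicator of $t\equiv1\pmod{2P}$. Every nonzero sequence that repeats after $2P$ steps is an OR of shifts of this indicator. ∎

### 4.2 A register machine

Take a path of **bus nodes** $b_1,\dots,b_N$. Attach a **gate** $g_i$ to $b_i$, and a **register** $r_i$ to $g_i$. The rules are

$$
\begin{aligned}
b_i'&=\kappa_i+b_{i-1}\,b_i\,b_{i+1}\,g_i,\\
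g_i'&=\bar\tau_i\,b_i+\tau_i\,g_i\,r_i,\\
r_i'&=\eta_i\,r_i+\lambda_i\,g_i,
\end{aligned}
$$

with $b_0$ and $b_{N+1}$ left out. The Greek letters are control sequences. The sequence $\bar\tau_i$ is the complement of $\tau_i$ and has its own generator. Each rule partitions the closed neighborhood of its node. The degrees of $b_i,g_i,r_i$ are at most 4, 4 and 3.

Unless stated otherwise, the controls take the default values $\kappa_i=\eta_i=1$ and $\tau_i=\lambda_i=0$. The machine is **ready** when all bus nodes and gates are 1. Under the defaults, a ready machine does not change. There are two instructions, and both begin and end with the machine ready.

**Clearing.** Setting $\eta_i=0$ for one step performs $r_i\leftarrow0$. Any set of registers can be cleared at once.

**Adding a product.** Let $I$ be an interval of at most $L$ positions. Let $J\subseteq I$ and $i\in I\setminus J$. We perform

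$$r_i\leftarrow r_i+\prod_{j\in J}r_j \tag{1}$$

in $L+4$ steps. At times $0,\dots,L+1$, set $\kappa=0$ on $I$ and $\tau=1$ on $J$. At time $L+2$, set $\lambda_i=1$.

The bus nodes next to $I$ are held at 1 by their default controls. So if $r_j=1$ for all $j\in J$, every bus node and gate in $I$ stays 1.

If $r_j=0$ for some $j\in J$, then $g_j(1)=0$ and $b_j(2)=0$. This zero persists and spreads along $I$ by one position per step. Hence $b_i(L+1)=0$, and $g_i(L+2)=0$ because $i\notin J$.

In both cases $g_i(L+2)=\prod_{j\in J}r_j$, so (1) is performed. No other register changes. All bus nodes are 1 at time $L+3$, and the machine is ready at time $L+4$.

The argument uses only the positions in $I$ and the bus nodes next to $I$. So several instructions of type (1) can run at once, provided any two of their intervals are separated by an unused position.

### 4.3 Simulation and its consequences

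A map $\Psi:\{0,1\}^m\to\{0,1\}^m$ has **radius** $\rho$ if each coordinate $\Psi_i(x)$ depends only on the bits $x_j$ with $|j-i|\le\rho$. The coordinates need not be monotone and may follow different rules. One-dimensional cellular automata on a finite segment are of this form once their cells are written in binary.

Give bit $i$ four consecutive positions, with registers $X_i^0,X_i^1,Y_i^0,Y_i^1$. We represent $x$ by setting $X_i^{x_i}=1$ for every $i$, and all other registers to 0. The following program applies $\Psi$.

1. Go through all residues $k$ modulo $2\rho+2$ and all words $\alpha=(\alpha_{-\rho},\dots,\alpha_\rho)$. For each choice, perform
$$Y_i^{\beta}\leftarrow Y_i^{\beta}+\prod_{j}X_{i+j}^{\alpha_j}$$
simultaneously for all $i\equiv k$. Here $\beta$ is the value of $\Psi_i$ on the local word $\alpha$, and indices outside $1,\dots,m$ are omitted. The interval used consists of the positions of bits $i-\rho,\dots,i+\rho$. These intervals have length at most $L=4(2\rho+1)$ and are separated.
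2. Clear all $X$ registers.
3. For each $\beta\in\{0,1\}$, perform $X_i^\beta\leftarrow X_i^\beta+Y_i^\beta$ on the four positions of bit $i$, first for all even $i$ and then for all odd $i$.
4. Clear all $Y$ registers.

A product in step 1 equals 1 exactly when $\alpha$ agrees with $x$ around $i$. So after step 1 we have $Y_i^\beta=1$ iff $\Psi_i(x)=\beta$. After step 4, the registers represent $\Psi(x)$.

The running time depends only on $\rho$. Pad it with default steps to a power of two, $P$, and repeat the program forever. The controls do not depend on $x$ and repeat after $P$ steps, so Lemma 7 supplies their generators. There are only $2^P$ such sequences, so the sizes of the generators are bounded in terms of $\rho$.

Let $e(x)$ be the configuration in which the registers represent $x$, the machine is ready, and every generator is in its initial configuration. We have proved the following.

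**Theorem 3.** *For every $\rho$ there are constants $C$ and $P$ with the following property. For every map $\Psi$ of radius $\rho$ on $m$ bits, there are a PM-DNF-SyDS on a tree with at most $Cm$ nodes and maximum degree 4, and an injective encoding $e$, such that $P$ steps lead from $e(x)$ to $e(\Psi(x))$ for every $x$. For fixed $\rho$, the system and the encoding are computable in polynomial time.* ∎

**Theorem 4.** *Consider PM-DNF-SyDSs on trees of maximum degree at most 4.*

*(a) The longest period on at most $n$ nodes is $2^{\Theta(n)}$.*

*(b) Reachability and Adoption are* **PSPACE***-complete.*

**Proof.** Fix a deterministic one-tape Turing machine and restrict it to $\ell$ cells. Encode each cell by a constant number of bits, recording its symbol and, if the head is there, the machine state. One step of the machine is then a map on $O(\ell)$ bits whose radius does not depend on $\ell$. Invalid local encodings may be treated arbitrarily.

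(a) Use a machine that increments a binary counter forever, wrapping around on overflow. Its map has a cycle of length $2^{\Omega(\ell)}$. Since $e$ is injective, Theorem 3 gives a periodic orbit at least this long on $O(\ell)$ nodes. No period on $n$ nodes exceeds $2^n$.

(b) Both problems can be solved in polynomial space by running the system for $2^n$ steps.

For hardness, fix a deterministic linear-space machine that decides a **PSPACE**-complete language. Such a machine exists by padding (see Garey and Johnson 1979). We may assume that it accepts by erasing its tape, moving to the first cell and entering a special state. We may also assume that one bit of the encoding, say bit $i$, is 1 exactly when the head is on the first cell in that state. Let $x$ and $x^*$ encode the initial and accepting configurations, and start the system of Theorem 3 at $e(x)$.

During one run of the program, the register $X_i^1$ takes only its old value, the value 0 and its new value. So it is ever 1 iff the machine accepts. This proves the hardness of Adoption.

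The control $\eta$ of $X_i^1$ is 0 exactly once every $P$ steps. Its generator is therefore in its initial configuration only at multiples of $P$, and $e(x^*)$ can occur only at those times. Hence $e(x^*)$ is reached iff the machine accepts. This proves the hardness of Reachability. ∎

A node of degree at most 4 has at most five inputs, and so at most two non-singleton coalitions. Thus Theorem 4(a) is sharp in two ways. Lowering the degree to 3 bounds the period by 4 (Theorem 2). Allowing only one non-singleton coalition per node bounds it by 2, at any degree (Theorem 1).

## 5 Future Work

Theorem 2 does not bound the time needed to enter a periodic orbit. We have not determined whether this time is polynomial at maximum degree three, and the complexity of Reachability there remains open. We also do not know whether every even period occurs at maximum degree four; Example 1 achieves this at degree five. Finally, our clocks never stop, so the construction does not settle the complexity of deciding whether a coalition system on a tree reaches a fixed point.
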